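\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\HH}{\mathbb H}
\newcommand{\LL}{\mathbb L}
\newcommand{\V}{\mathcal V}
\newcommand{\N}{\mathcal N}
\newcommand{\M}{\mathcal M}
\newcommand{\T}{\mathsf T}

\title{Optimal Message Width for Variance Estimation\\ in Loopy Gaussian Factor Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaussian belief propagation (BP) returns exact means when it converges, but its variances are generally wrong on graphs with loops. Known corrections exchange more information, and it has not been known how much is necessary. We study the message width, the number of real values in each message, over all schemes whose fixed points give the variances. On every planar network of bounded degree and treewidth $w$, the optimal width for exact variances of generic models is $\Theta(w)$. The lower bound is unconditional and holds for arbitrarily weak couplings. The upper bound is attained by linear cascade message passing (LCMP), which converges from every initialization and needs width $O(w^2)$ without planarity. Hence, in a class of bounded-degree networks closed under subgraphs, exact variances are obtainable with bounded messages if and only if the treewidth is bounded. We also determine the optimal trade-off between accuracy and width. On the $m\times m$ lattice, relative error $\epsilon$ on all models of condition number at most $\kappa$ requires, and is achieved with, width $\Theta(\min\{m,\sqrt\kappa\log(1/\epsilon)\})$ once $\kappa$ exceeds an absolute constant.
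\end{abstract}

\section{Introduction}

Gaussian factor graphs describe state estimation in power grids, sensor networks and spatial models. In these applications each node needs both its posterior mean and its posterior variance. Belief propagation (BP) passes two scalars along each edge in each direction. On trees this gives both quantities exactly. On loopy graphs, the means remain exact when BP converges, but the variances do not \cite{WF,MJW}.

Many methods correct the variances by exchanging more information. Generalized BP passes messages between regions \cite{YFW}, and Kirkley \emph{et al.} \cite{KCN} enlarge the neighborhood of each node. Yang, Wang and Lan \cite{YWL} recently developed the latter idea for factor graphs. Their extended neighborhood message passing (ENMP) has a parameter that trades accuracy against cost. In its exact regime, each node works with the entire biconnected components that contain it. In its approximate regime, the evidence for convergence and accuracy is experimental.

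Other exact methods also have large messages. Linear response \cite{WT} uses a number of scalars per edge proportional to the number $n$ of nodes. Feedback message passing \cite{FMP} uses a number proportional to the size of a feedback vertex set, which is of order $n$ even on a ladder. For treewidth $w$, the junction tree algorithm \cite{LS} has messages of size $O(w^2)$, but they travel between cliques that need not be neighbors in the network. The routing theorems of \cite{BP,CKM} bound the resulting congestion by a rapidly growing function of $w$.

Much less is known about limitations. For discrete models, bounded treewidth is necessary for tractable inference under complexity assumptions \cite{CSH}. No such argument applies to Gaussian models, which are solved by a matrix inversion. Lower bounds on the number of real messages have been proved for economic mechanisms and for two-party computation \cite{MR,Ab,LT}. To our knowledge, none relates the messages needed for marginal variances to the topology of the network.

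It has thus remained open whether a better choice of BP-sized messages could give exact variances, and what the best trade-off between accuracy and message size is. This article answers both questions. Its contributions are as follows.
\begin{itemize}
\item We introduce linear cascade message passing (LCMP), which converges from every initialization. For generic models it gives exact means and variances with $O(w)$ scalars per message on planar networks of bounded degree, and with $O(w^2)$ on all networks of bounded degree. Neither bound depends on $n$ (Theorem~\ref{thm:up}).
\item We prove that $\Omega(w)$ scalars are necessary on every such planar network, even for a scheme designed for a small neighborhood of one generic model (Theorem~\ref{thm:low}). In classes closed under subgraphs, bounded messages suffice exactly when the treewidth is bounded (Corollary~\ref{cor}).
\item On the $m\times m$ lattice, we show that the optimal message size for relative error $\epsilon$ and condition number $\kappa$ is $\Theta(\min\{m,\sqrt\kappa\log(1/\epsilon)\})$ (Theorems~\ref{thm:upapp} and~\ref{thm:lowapp}).
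\end{itemize}

Section~\ref{sec:model} defines the class of schemes. Section~\ref{sec:method} constructs LCMP, and Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:opt} combines them and treats DC state estimation. Section~\ref{sec:concl} concludes. Two structural lemmas are proved in the appendices.

\section{Modeling and Problem Formulation}\label{sec:model}

A \emph{network} is a connected graph $\HH$ with node set $\V$, $n=|\V|\ge2$, maximum degree at most $\Delta$ and treewidth $w$. Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ depend only on $\Delta$. Let $\N_i$ consist of $i$ and its neighbors, let $\partial C$ be the set of edges leaving $C\subseteq\V$, and let $\LL_m$ be the $m\times m$ square lattice.

Node $i$ has a scalar variable $x_i$. It holds the data $\theta_i=(\Lambda_i,\eta_i)$, a symmetric matrix and a vector supported on $\N_i$. The joint density is
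\begin{equation}
P(x)\propto\prod_{i\in\V}\exp\Bigl(-\tfrac12x^\T\Lambda_ix+\eta_i^\T x\Bigr),\qquad J=\sum_i\Lambda_i\succ0 .
\end{equation}
Its covariance is $\Sigma=J^{-1}$ and its mean is $\mu=\Sigma\sum_i\eta_i$. Changing the \emph{prior precision} of $x_i$ means changing $(\Lambda_i)_{ii}$.

Let $\M$ be the set of all models $\theta=(\theta_i)$, and let $\M_\kappa$ contain those with $\|J\|\|J^{-1}\|\le\kappa$. A model is \emph{pairwise} if the off-diagonal entries of $J$ are supported on the edges of $\HH$. A \emph{generic set} is the complement in $\M$ of the zero set of a nonzero polynomial.

A bipartite factor graph of bounded degree takes this form when each factor node is contracted into one of its variable nodes. This preserves planarity and changes treewidth and message sizes only by constant factors.

\begin{definition}[Scheme]
A scheme of \emph{width} $D\ge1$ gives each node a message $z_i\in\mathbb R^D$, visible to its neighbors, and maps
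\[
z_i^{t+1}=\Phi_i(\theta_i,z^t_{\N_i}),\qquad(\hat\mu_i,\hat\Sigma_i)=\Psi_i(\theta_i,z_{\N_i}).
\]
The maps are arbitrary. They may depend on $i$, on the whole network and on the set of models to be solved.
\end{definition}

\begin{definition}[Accuracy and convergence]
A scheme is \emph{$\epsilon$-accurate} on $\mathcal U\subseteq\M$ if the following hold.
\begin{itemize}
\item[(A1)] It has a fixed point $z^*(\theta)$ that depends continuously on $\theta\in\mathcal U$.
\item[(A2)] For $\theta\in\mathcal U$, every fixed point gives $|\hat\Sigma_i-\Sigma_{ii}|\le\epsilon\Sigma_{ii}$ for all $i$.
\end{itemize}
It is \emph{exact} if $\epsilon=0$. It is \emph{convergent} if $z^t\to z^*(\theta)$ from every initialization, for every $\theta\in\mathcal U$.
\end{definition}

\begin{remark}
Some regularity such as (A1) is unavoidable, since otherwise many reals can be packed into one by interleaving digits. For smooth updates, (A1) holds near every nondegenerate fixed point. Condition (A2) says that the fixed-point equations themselves determine the answer. This is true of BP on trees and of ENMP in its exact regime. It excludes protocols that stream the data once and then freeze, whose output becomes wrong when the data change.
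\end{remark}

We seek the least width $D_0(\HH)$ of a scheme that is exact on a generic set, and the least width $D_\epsilon(\HH,\kappa)$ of a scheme that is $\epsilon$-accurate on $\M_\kappa$. Our lower bounds do not assume convergence, while all schemes that we construct are convergent.

\section{The LCMP Method}\label{sec:method}

LCMP runs a sequence of sparse linear solvers simultaneously. We first give its update rules, and then choose the linear systems so that few of them involve any one node.

\subsection{General message passing rules}

\begin{definition}[Linear cascade]
A linear cascade on $\mathcal U$ is a finite sequence of square linear systems, each nonsingular for all $\theta\in\mathcal U$. Every unknown and every equation is placed at a node. An equation at $i$ involves only unknowns placed in $\N_i$. Its coefficients and right-hand side are polynomials in $\theta_i$ and in the unknowns of earlier systems placed in $\N_i$. The \emph{load} is the largest number of unknowns and equations at one node.
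\end{definition}

For example, the means solve a cascade of load $O(1)$. Place $x_i$ and $v_i\in\mathbb R^{\N_i}$ at $i$, with the equations
\begin{equation}\label{eq:mean}
v_i-\Lambda_ix=-\eta_i,\qquad\sum_{j\in\N_i}(v_j)_i=0 .
\end{equation}
Copying a number over a connected subgraph, or summing numbers over it, adds $O(1)$ to the load of its nodes, by using a spanning tree. The reciprocal $y'$ of a nonzero unknown $y$ is given by the later equation $yy'=1$.

Consider one system of a cascade, with unknown vector $y$. Let $A_iy=b_i$ be its equations at node $i$, evaluated at the current values of the earlier unknowns. LCMP applies the updates
\begin{equation}\label{eq:update}
r_i^{t+1}=\frac{A_i^\T(A_iy^t-b_i)}{\nu_i},\qquad y^{t+1}=y^t-\sum_ir_i^t,\qquad\nu_i=(\Delta+1)(1+\|A_i\|_F^2)
\end{equation}
to all systems in parallel. The message $z_i$ consists of the unknowns at $i$ and the vectors $r_i$, which are supported on the unknowns in $\N_i$.

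\begin{lemma}\label{lem:conv}
For a cascade of load $L$, the updates \eqref{eq:update} have width at most $(\Delta+2)L$. From every initialization they converge to a unique fixed point, which is continuous in $\theta$ and solves the cascade.
\end{lemma}

\begin{proof}
The width bound is immediate. Assume inductively that the unknowns of the earlier systems converge to their solutions. Then $y^{t+1}=y^t-Q_ty^{t-1}+c_t$, where $Q_t\to Q=\sum_iA_i^\T A_i/\nu_i$ and $c_t\to Qy^*$ for the solution $y^*$. Nonsingularity gives $Q\succ0$. Each unknown is seen by at most $\Delta+1$ nodes, so $Q\prec I$.

The characteristic roots of the limiting recursion satisfy $\zeta^2-\zeta+q=0$ with $0<q<1$, and hence $|\zeta|<1$. The recursion is therefore eventually a uniform contraction in a suitable norm. It follows that $y^t\to y^*$ and $r_i^t\to0$. Convergence from every initialization implies uniqueness, and Cramer's rule gives continuity.
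\end{proof}

The next lemma reduces all $n$ variances to one determinant by reverse-mode differentiation \cite{BS}.

\begin{lemma}\label{lem:adj}
Suppose that a cascade of load $L$ on an open set satisfies
\[
\log\det J=\mathrm{const}+\sum_{u\in S}\sigma_u\log|y_u|
\]
for a set $S$ of its unknowns and signs $\sigma_u$. Then it extends to a cascade of load $O(L)$ in which $\Sigma_{ii}$ is an unknown at node $i$, for every $i$.
\end{lemma}

\begin{proof}
Write all equations as $F_e(y,\theta)=0$. The Jacobian $\partial F/\partial y$ is block triangular with nonsingular diagonal blocks. Place a multiplier $\lambda_e$ with each equation, and require $\sum_e\lambda_e\,\partial F_e/\partial y_u$ to equal $-\sigma_u/y_u$ for $u\in S$ and zero otherwise. This is a nonsingular linear system. It has the required local form once each node introduces its own part of each sum as an unknown, which adds $O(L)$ to the load. By the chain rule,
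\[
\Sigma_{ii}=\frac{\partial\log\det J}{\partial(\Lambda_i)_{ii}}=\sum_{e\text{ at }i}\lambda_e\frac{\partial F_e}{\partial(\Lambda_i)_{ii}},
\]
and node $i$ can evaluate the right-hand side.
\end{proof}

\subsection{Exact regime}

Two ingredients are needed. The first expresses a banded determinant through subsystems with small overlap. It is a form of the Bruhat decomposition, whose compactness for quasiseparable matrices was shown by Pernet \cite{Pe}.

\begin{lemma}\label{lem:band}
Let $B$ be a nonsingular $N\times N$ matrix over a field, with $B_{ij}=0$ for $|i-j|>\beta$. Then $\det B=\pm\prod_{a=1}^N\phi_a^{-1}$, where each $\phi_a$ is an entry of the solution of a nonsingular square subsystem of $Bu=e_a$. The rows and columns of the $a$th subsystem lie in an interval $I_a$. Any $\ell$ consecutive indices meet at most $2\beta+\ell$ of these intervals.
\end{lemma}

\begin{proof}
Set $B^{(1)}=B$, and keep the original labels of rows and columns throughout. Given a nonsingular $B^{(a)}$ with rows $a,\dots,N$, let $u_a=(B^{(a)})^{-1}e_a$, padded with zeros. Let $j_a$ be its last nonzero position and $\phi_a=u_a(j_a)$. Delete row $a$ and column $j_a$ to obtain $B^{(a+1)}$. Cramer's rule gives $\phi_a=\pm\det B^{(a+1)}/\det B^{(a)}$. Thus $B^{(a+1)}$ is nonsingular, and the product formula follows.

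A column of index less than $a-\beta$ vanishes on the rows of $B^{(a)}$, so it has already been deleted. Hence $u_a$ is supported in $[a-\beta,j_a]$. The columns of $B^{(a)}$ in this support are independent and vanish beyond row $j_a+\beta$. Choosing independent rows gives the subsystem, with $I_a=[a-\beta,j_a+\beta]$.

Fix an index $t$, and consider the $a<t$ with $t\in I_a$. Restrict each such $u_a$ to the positions $\ge t-\beta$. The restrictions are independent, since their last nonzero positions $j_a\ge t-\beta$ are distinct. They lie in the kernel of the submatrix of $B$ with rows $\ge t$ and columns $\ge t-\beta$. This submatrix has full row rank, so there are at most $\beta$ of them. At most $\beta+1$ indices $a\ge t$ have $t\in I_a$. Finally, the left endpoints are distinct, so each further consecutive index meets at most one new interval.
\end{proof}

The second ingredient is a \emph{hierarchy} of clusters. Its root is $\V$, and every cluster that is not a singleton is partitioned into at least two \emph{children}. The \emph{cutwidth} of an ordered partition is the largest number of edges between an initial segment of its parts and the remaining parts.

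\begin{lemma}\label{lem:hier}
Every network has a hierarchy and connected subgraphs $R_{C,e}\subseteq\HH[C]$, called nets, one for each non-singleton cluster $C$ and each $e\in\partial C$, with the following properties.
\begin{itemize}
\item[(P1)] $|\partial C|=O(w)$, and each node of $C$ incident with $\partial C$ is a singleton child of $C$.
\item[(P2)] The children of $C$ have an ordering of cutwidth $O(w)$.
\item[(P3)] $R_{C,e}$ contains the end of $e$ in $C$, and any two nets of $C$ share a node.
\item[(P4)] Counting all clusters together, each node lies in $O(w)$ nets, and in $O(1)$ nets if $\HH$ is planar.
\end{itemize}
\end{lemma}

The proof is given in Appendix~\ref{app:hier}. Its main point is that the bounds in (P4) do not depend on the depth of the hierarchy.

\begin{theorem}\label{thm:up}
Every network has a scheme that is convergent and gives exact means and variances on a generic set. Its width is $O(w)$ if the network is planar, and $O(w^2)$ in general.
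\end{theorem}

\begin{proof}
By \eqref{eq:mean} and Lemmas~\ref{lem:conv} and~\ref{lem:adj}, it suffices to represent $\log\det J$ by a cascade of the stated load. We work over the field of rational functions of $\theta$. Only finitely many nonzero functions must be defined and nonzero for the construction to be valid, so it is valid on a generic set.

\medskip\noindent\emph{(i) The determinant factorizes over the clusters.}

Let $A_C$ be the matrix of the equations \eqref{eq:mean} placed in $C$, restricted to the unknowns placed in $C$. Eliminating the $v_i$ shows that $\det A_C$ is the principal minor on $C$ of $\sum_{i\in C}\Lambda_i$. This is nonzero, since it contains the monomial $\prod_{i\in C}(\Lambda_i)_{ii}$. In particular, $\det A_\V=\det J$ and $\det A_{\{i\}}=(\Lambda_i)_{ii}$.

Let each directed edge $(i,j)$ carry copies of the at most $\Delta+2$ unknowns of $i$, called \emph{signals}. Set $\eta=0$. Given the signals entering $C$, the equations in $C$ determine the signals leaving $C$, and we write
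\begin{equation}\label{eq:transfer}
s_{\rm out}=T_C\,s_{\rm in}.
\end{equation}

For a non-singleton cluster, write $A_C=A_0-G_{\rm in}G_{\rm out}$. Here $A_0$ is block diagonal over the children, $G_{\rm out}$ reads the signals between children, and $G_{\rm in}$ feeds them into the equations. The matrix $M_C=G_{\rm out}A_0^{-1}G_{\rm in}$ consists of blocks of the matrices $T_{C'}$ of the children. Since $\det A_C=\det A_0\det(I-M_C)$, induction gives
\begin{equation}\label{eq:factor}
\det J=\prod_i(\Lambda_i)_{ii}\prod_{C:\,|C|>1}\det(I-M_C).
\end{equation}

\medskip\noindent\emph{(ii) Each child takes part in $O(w)$ systems of its parent.}

We treat the clusters from the leaves to the root. A singleton obtains its matrix $T_{\{i\}}$ from $O(1)$ systems at node $i$. For a larger cluster $C$, each column of $T_C$ is found by solving the relations \eqref{eq:transfer} of its children, with one entering signal of $C$ equal to one and the others zero. By (P1), this takes $O(w)$ systems. Each row of $T_C$ is then available at the corresponding edge of $\partial C$.

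To obtain $\det(I-M_C)$, order the children as in (P2). Replace each signal between children by a chain of copies, one for every gap of the ordering that it crosses. The first copy satisfies the sender's equation, each further copy equals its predecessor, and the receiver reads the last copy. This leaves the determinant unchanged. When the copies are sorted by gap, the matrix has bandwidth $O(w)$.

Apply Lemma~\ref{lem:band}. The equations of a child and the copies that it reads lie in its two adjacent gaps. The child therefore takes part in $O(w)$ subsystems.

Intermediate copies occur only in equations with constant coefficients, so we eliminate them from each subsystem in advance. Of each chain, there remain at most its first and last copies. By nonsingularity, no more copy equations remain than such copies. We place them at the sending end of the edge. A chain leaves something only in subsystems in which its sender or receiver takes part. Each $\phi_a$ is now either constant or an affine function of the remaining copies of one signal, in which case we add it as an unknown.

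Each edge joins two children of exactly one cluster. By (P1), it lies on the boundary of at most two non-singleton clusters. Hence all signals together contribute load $O(w)$.

\medskip\noindent\emph{(iii) The nets make the systems local.}

It remains to express the dense relations \eqref{eq:transfer} of a non-singleton child $C'$ by local equations. For $e\in\partial C'$, copy the rows of $T_{C'}$ that belong to $e$ over $R_{C',e}$. These are $O(w)$ numbers, and they are copied only once.

In each system in which $C'$ takes part, copy the signals entering through $e'$ over $R_{C',e'}$. By (P3), the product of an entry in block $(e,e')$ of $T_{C'}$ with such a signal can be formed at a common node of the two nets. Sum these products over $R_{C',e}$ toward $e$. The added copies and partial sums are determined triangularly by the signals, so the enlarged system is square and nonsingular.

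Each net thus adds $O(w)$ to the load of its nodes. By (P4), the total load is $O(w^2)$, and $O(w)$ in the planar case. Equation \eqref{eq:factor} and Lemma~\ref{lem:band} give the representation required by Lemma~\ref{lem:adj}.
\end{proof}

\subsection{Approximate regime}

A simpler cascade works for all models and has a tunable width. It combines two classical tools, the nested-dissection factorization of the inverse \cite{Ge,TF} and polynomial decay estimates \cite{DMS}. Call a network \emph{two-dimensional} if its nodes can be placed in the plane with edges of length at most one and at most $\Delta$ nodes in any unit square. Edges may cross.

\begin{theorem}\label{thm:upapp}
For every two-dimensional network and integer $r\ge1$, there is a scheme of width $O(r)$ that is convergent on $\M$, gives exact means, and satisfies
\begin{equation}\label{eq:err}
0\le\frac{\Sigma_{ii}-\hat\Sigma_i}{\Sigma_{ii}}\le4e^{-4r/\sqrt\kappa}\qquad\text{on }\M_\kappa\text{, for every }\kappa .
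\end{equation}
It is exact if $2r$ is at least the diameter of $\HH$. Moreover, every network has a convergent scheme of width $O(w\log n)$ that is exact on all of $\M$.
\end{theorem}

\begin{proof}
The matrix $J$ is supported on the graph $\HH^2$ joining nodes at distance at most two. Let $J_U$ be its principal submatrix on $U\subseteq\V$. Remove a node $v$ from each component $U_v$ of $\HH^2[U]$, and continue recursively in what remains. Let $d$ be the depth of this recursion and $g_v=J_{U_v}^{-1}e_v$. With zero padding, $J_{U_v}^{-1}=g_vg_v^\T/g_v(v)+J_{U_v\setminus v}^{-1}$. Therefore
\[
(J_U^{-1})_{ii}=\sum_{v:\,i\in U_v}\frac{g_v(i)^2}{g_v(v)} .
\]
Solving for $g_v$ as in \eqref{eq:mean} and distributing $1/g_v(v)$ costs $O(1)$ at the nodes within distance one of $U_v$. The total load is $O(d)$.

The graph $\HH^2$ has treewidth $O(w)$. Removing balanced separators one node at a time gives $d=O(w\log n)$ for $U=\V$, which proves the last claim.

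In a two-dimensional network, let $U$ range over the squares of side $8r$ centered on $4r\mathbb Z^2$. Each node lies in at most nine of them. Removing two strips of width two, with $O(\ell)$ nodes, splits a square of side $\ell$ into four of side at most $\ell/2$. Hence $d=O(r)$.

Node $i$ outputs $\hat\Sigma_i=(J_U^{-1})_{ii}$ for a square containing all nodes within $2r$ hops. Then $\Sigma_{ii}-\hat\Sigma_i$ is the minimum of $(u-\Sigma e_i)^\T J(u-\Sigma e_i)$ over vectors $u$ supported in $U$. Take $u=p(J)e_i$ with $\deg p\le r$. The Chebyshev choice gives $|1-\lambda p(\lambda)|\le2e^{-2r/\sqrt\kappa}$ on the spectrum of $J$, and \eqref{eq:err} follows.
\end{proof}

\section{Lower Bounds on the Message Width}\label{sec:lower}

\subsection{Cuts and layered models}

The lower bounds rest on the rectangle property of decentralized equilibria \cite{MR}. For a partition $\V=\mathcal A\cup\mathcal B$, let $\mathcal S$ be the set of ends of the edges between $\mathcal A$ and $\mathcal B$.

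\begin{lemma}\label{lem:paste}
Let $z$ and $z'$ be fixed points for $\theta$ and $\theta'$, with $z_{\mathcal S}=z'_{\mathcal S}$. Then $(z'_{\mathcal A},z_{\mathcal B})$ is a fixed point for $(\theta'_{\mathcal A},\theta_{\mathcal B})$, and its outputs on $\mathcal B$ are those of $z$ under $\theta$.
\end{lemma}

\begin{proof}
Each node of $\mathcal B$ sees the same data and messages as under $(\theta,z)$. Each node of $\mathcal A$ sees the same as under $(\theta',z')$.
\end{proof}

We also use the following standard \emph{balanced cut property}. Suppose that the nodes of a subgraph of $\HH$ have nonnegative weights, none exceeding half of the total. Then at most $\Delta(w+1)$ edges separate the subgraph into two sides, each with at least a third of the weight. Indeed, deleting a suitable bag of a tree decomposition leaves components of at most half the weight. These components and the nodes of the bag can then be grouped greedily.

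A \emph{$c$-layered model} on $\LL_k$ is a centered Gaussian vector with $c$ variables at each site. Its precision matrix $K\succ0$ couples only variables at equal or adjacent sites. The next lemma turns it into a scalar nearest-neighbor model.

\begin{lemma}\label{lem:flat}
For every $c$ there is an integer $\ell$ with the following property. Divide $\LL_{\ell k}$ into $\ell\times\ell$ blocks, one for each site of $\LL_k$. The variables of each site can be assigned fixed nodes of its block so that every $c$-layered model $K$ is the marginal of a pairwise model on $\LL_{\ell k}$ with precision matrix $J(K)$. The rows of $J(K)$ in a block are polynomials in the entries of $K$ at sites within distance two. If the entries of $K$ are bounded by $M$ in absolute value, then $\|J(K)\|\le c'$ and $\|J(K)^{-1}\|\le c'(1+\|K^{-1}\|)$, where $c'$ depends only on $c$ and $M$.
\end{lemma}

The proof is given in Appendix~\ref{app:flat}. Below, variables that are not specified are independent standard normals.

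\subsection{Exact regime}

\begin{theorem}\label{thm:low}
Let $\HH$ contain $\LL_g$ as a minor. There is a polynomial $Q(J)$, not identically zero on pairwise models, with the following property. Let $\theta^0\in\M$ satisfy $Q(J)\ne0$. If a scheme is exact on the models obtained from $\theta^0$ by sufficiently small changes of the prior precisions, then its width is $\Omega(g^2/w)$.
\end{theorem}

\begin{proof}
Take $\ell$ from Lemma~\ref{lem:flat} with $c=7$, and let $k=\lfloor g/\ell\rfloor$. We may assume $k\ge2$, since $D\ge1$. Fix disjoint connected branch sets representing $\LL_{\ell k}$ in $\HH$. For each site $s$ of $\LL_k$, let $y_s$ be its first variable. Choose a node $i(s)$ in the branch set of the lattice node assigned to $y_s$.

\medskip\noindent\emph{(i) A small cut separates many translated pairs of sites.}

The balanced cut property gives a partition $(\mathcal A,\mathcal B)$ with $|\mathcal S|\le2\Delta(w+1)$ and at least $k^2/3$ nodes $i(s)$ on each side. Identify the sites with $\mathbb Z_k^2$. Averaging over shifts, as in VLSI lower bounds \cite{Vu}, gives $\delta=(\delta_1,\delta_2)$ such that
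\[
\mathcal I=\{s:\ i(s)\in\mathcal A,\ i(s+\delta)\in\mathcal B\}\qquad\text{has}\qquad|\mathcal I|\ge2k^2/9 .
\]
Define $\Gamma(J)=\bigl(\Sigma_{i(s),\,i(s'+\delta)}^2\bigr)_{s,s'\in\mathcal I}$. Let $Q=(\det J)^{2|\mathcal I|}\det\Gamma$, which is a polynomial.

\medskip\noindent\emph{(ii) Some pairwise model has $Q\ne0$.}

Take independent standard normals $\xi_p$ and $\zeta_q$, for $p,q\in\mathbb Z_k$. Copy $\xi_p$ along a spanning tree of the union of rows $p$ and $p+\delta_1$ and column $p$. Copy $\zeta_q$ along a spanning tree of the union of columns $q$ and $q+\delta_2$ and row $q$. Each site receives at most six copies. For $s=(p,q)\in\mathcal I$, let each of $y_s$ and $y_{s+\delta}$ be the sum of the copies of $\xi_p$ and $\zeta_q$ at its site. This is unambiguous because $\mathcal I$ and $\mathcal I+\delta$ are disjoint.

Adding independent noise of variance $\tau$ at every copying and summing step gives a $7$-layered model. For $s=(p,q)$ and $s'=(p',q')$ in $\mathcal I$, letting $\tau\to0$ gives
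\[
\operatorname{Cov}(y_s,y_{s'+\delta})^2\longrightarrow(\mathbf 1_{p=p'}+\mathbf 1_{q=q'})^2=\mathbf 1_{p=p'}+\mathbf 1_{q=q'}+2\cdot\mathbf 1_{s=s'} .
\]
The limit is $2I$ plus two positive semidefinite matrices. The matrix of squared covariances is therefore nonsingular for small $\tau$.

Apply Lemma~\ref{lem:flat}, and transfer the resulting quadratic form to $\HH$. Each diagonal entry goes to one node of its branch set, and each coupling to one edge between branch sets. Add $\gamma(x_i-x_j)^2$ for every edge inside a branch set. For large $\gamma$ this form is positive definite. As $\gamma\to\infty$, the covariances tend to those of the lattice model, with all variables of a branch set identified. Hence $\Gamma$ is nonsingular for large $\gamma$.

\medskip\noindent\emph{(iii) The messages on the cut have dimension at least $|\mathcal I|$.}

For small $t\in\mathbb R^{\mathcal I}$, add $t_s$ to the prior precision of $i(s)$ in $\theta^0$. Only data on $\mathcal A$ change. Since $\partial\Sigma_{jj}/\partial J_{ii}=-\Sigma_{ij}^2$, the map from $t$ to the variances at the nodes $i(s'+\delta)\in\mathcal B$ has Jacobian $-\Gamma^\T$. It is thus injective near $t=0$.

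By Lemma~\ref{lem:paste} and (A2), two values of $t$ with the same $z^*_{\mathcal S}$ give the same variances on $\mathcal B$. So $t\mapsto z^*_{\mathcal S}$ is injective near zero, and it is continuous by (A1). Invariance of domain gives $D|\mathcal S|\ge|\mathcal I|$, that is, $D\ge k^2/(9\Delta(w+1))$.
\end{proof}

\begin{remark}
The proof uses (A2) only for fixed points near $z^*(\theta^0)$, so it also covers schemes with spurious fixed points elsewhere. Lemma~\ref{lem:paste}, and hence both lower bounds, remain valid if nodes have unlimited private memory. The condition $Q\ne0$ holds for almost every pairwise model. In particular, it holds for almost every attractive model close to $J=I$, where BP converges rapidly.
\end{remark}

\subsection{Approximate regime}

\begin{theorem}\label{thm:lowapp}
There is an absolute constant $\kappa_0$ such that, for $\kappa\ge\kappa_0$ and $0<\epsilon\le1/2$, every scheme on $\LL_m$ that is $\epsilon$-accurate on the pairwise models in $\M_\kappa$ has width
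\[
\Omega\bigl(\min\{m,\sqrt\kappa\log(1/\epsilon)\}\bigr).
\]
\end{theorem}

\begin{proof}
Let $k\ge8$ be even and $1/2\le\rho<1$; both are chosen at the end. Put $\sigma^2=1/(1-\rho^2)$.

\medskip\noindent\emph{(i) Construction of the models.}

Let $X,Y$ be $k\times k$ matrices with $\|X\|,\|Y\|\le3$. On $\LL_{3k}$, run a stationary chain
\[
\xi_p(t)=\rho\,\xi_p(t-1)+\omega_p(t)
\]
along each row $p\le k$, with independent standard noise $\omega$.

For each $q\le k$, run another such chain $\zeta_q$, started from its stationary law, along the following walk. It begins with one extra variable at site $(1,q)$ and makes a first pass through $(1,q),\dots,(k,q)$. It returns along that column to row $q$, follows row $q$ to column $2k+q$, and follows that column to row $1$. It ends with a second pass through $(1,2k+q),\dots,(k,2k+q)$.

At row $p$ of the first pass, add $X_{pq}\xi_p(q)$ to the recursion of $\zeta_q$. At row $p$ of the second pass, add $Y_{pq}\xi_p(2k+q)$. Each walk has at most $7k$ steps. The result is a $6$-layered model whose precision matrix $K$ has bounded entries.

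Apply Lemma~\ref{lem:flat}, and place the pairwise model in a corner of $\LL_m$, assuming $3\ell k\le m$. Give node $i$ the entry $J_{ii}$, half of each $J_{ij}$, and $\eta_i=0$. Call this model $\theta(X,Y)$. Let $\mathcal A$ consist of the blocks whose two coordinates are at most $3k/2$. Then $|\mathcal S|=O(k)$. The data on $\mathcal A$ depend only on $X$, and those on $\mathcal B$ only on $Y$.

\medskip\noindent\emph{(ii) The condition number is $O((1-\rho)^{-2})$.}

Represent the chains by noise with an infinite past. For $X=Y=0$, the map from the noise to the variables has norm at most $1/(1-\rho)$.

To bound the contribution of $X$, index time along $\zeta_q$ so that the input $X_{pq}\xi_p(q)$ arrives at time $p$. The inner product of this contribution with a test vector $\varphi$ is
\[
\sum_{t,j}\ \sum_{p\le t,\ q\ge j}X_{pq}\,\bigl[\rho^{t-p}\omega_p(j)\bigr]\bigl[\rho^{q-j}\varphi_q(t)\bigr].
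\]
Bound each inner sum using $\|X\|$, and apply the Cauchy--Schwarz inequality over $(t,j)$. The absolute value is at most
\[
\|X\|\Bigl(\sum_{t,j}\sum_{p\le t}\rho^{2(t-p)}\omega_p(j)^2\Bigr)^{1/2}\Bigl(\sum_{t,j}\sum_{q\ge j}\rho^{2(q-j)}\varphi_q(t)^2\Bigr)^{1/2}\le3\sigma^2\|\omega\|\|\varphi\| .
\]
The same bound holds for $Y$. Since $\sigma^2\le1/(1-\rho)$, we obtain $\|K^{-1}\|\le49/(1-\rho)^2$. By Lemma~\ref{lem:flat}, the condition number of $J$ is at most $c_1/(1-\rho)^2$ for an absolute constant $c_1$.

\medskip\noindent\emph{(iii) A narrow scheme confuses $X$ with $-X$.}

The $k\times k$ matrices of rank at most $k/2$ form an algebraic cone of codimension $k^2/4$. A generic subspace of dimension $k^2/4$ therefore meets it only at zero. By compactness, the $(k/2)$th largest singular value is at least some $\tau>0$ on the unit sphere of this subspace. On that sphere define
\[
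X(W)=3W(W^\T W+\tau^2I)^{-1/2}.
\]
This map is continuous and odd, with $\|X(W)\|\le3$ and $\|X(W)\|_F^2\ge9k/4$.

Suppose that $D|\mathcal S|<k^2/4$. As in the theory of nonlinear widths \cite{DHM}, apply the Borsuk--Ulam theorem to $W\mapsto z^*_{\mathcal S}(\theta(X(W),X(W)))$. It gives a matrix $X=X(W)$ for which $\theta(X,X)$ and $\theta(-X,-X)$ have the same messages on $\mathcal S$. By Lemma~\ref{lem:paste}, the models $\theta(X,X)$ and $\theta(-X,X)$ have fixed points with the same outputs on $\mathcal B$.

\medskip\noindent\emph{(iv) These two models have different variances on $\mathcal B$.}

Choose $q$ with $s=\sum_pX_{pq}^2\ge2$. The last variable of $\zeta_q$ lies in $\mathcal B$. Under $\theta(\pm X,X)$ its variance is
\[
V^\pm=\sigma^2\Bigl[1+\sum_pX_{pq}^2\bigl(\rho^{2a_p}+\rho^{2b_p}\pm2\rho^{a_p+b_p+2k}\bigr)\Bigr],
\]
where $a_p\le7k$ and $b_p\le k$ count the steps from the two inputs to the end of the walk. A single output is within relative error $\epsilon$ of both values. Hence
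\begin{equation}\label{eq:gap}
\epsilon\ge\frac{V^+-V^-}{V^++V^-}\ge\frac{4s\rho^{10k}}{2+4s}\ge\frac45\rho^{10k}.
\end{equation}

Set $\kappa_0=4c_1$ and $1-\rho=\sqrt{c_1/\kappa}$, so that all the models lie in $\M_\kappa$. Let $k$ be the largest even integer with
\[
k\le\min\Bigl\{\frac m{3\ell},\ \frac{\log(1/\epsilon)}{40(1-\rho)}\Bigr\}.
\]
If $k<8$, the theorem follows from $D\ge1$. Otherwise $\rho^{10k}\ge e^{-20k(1-\rho)}\ge\sqrt\epsilon$, and \eqref{eq:gap} contradicts $\epsilon\le1/2$. Thus $D\ge k^2/(4|\mathcal S|)=\Omega(k)$.
\end{proof}

\section{Optimality and Application}\label{sec:opt}

\subsection{Optimal message width}

\begin{corollary}\label{cor}
Fix the degree bound $\Delta$.
\begin{itemize}
\item[(a)] Every planar network satisfies $D_0(\HH)=\Theta(w)$.
\item[(b)] On a class of networks closed under taking connected subgraphs, $D_0$ is bounded if and only if the treewidth is bounded.
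\item[(c)] For $\kappa\ge\kappa_0$ and $0<\epsilon\le1/2$, we have $D_\epsilon(\LL_m,\kappa)=\Theta(\min\{m,\sqrt\kappa\log(1/\epsilon)\})$.
\end{itemize}
\end{corollary}

\begin{proof}
A planar graph of treewidth $w$ contains $\LL_g$ as a minor with $g=\Omega(w)$ \cite{RST}. Every generic set is open and contains a model with $Q\ne0$. Theorems~\ref{thm:up} and~\ref{thm:low} therefore give (a).

In (b), bounded treewidth suffices by Theorem~\ref{thm:up}. Graphs of unbounded treewidth contain arbitrarily large lattices as minors \cite{RST}. They hence contain subdivisions of arbitrarily large hexagonal lattices as subgraphs. These subgraphs are planar, belong to the class and have unbounded treewidth, so (a) applies.

Part (c) follows from Theorem~\ref{thm:lowapp} and from Theorem~\ref{thm:upapp} with $r=\min\{m,\lceil\frac14\sqrt\kappa\log(4/\epsilon)\rceil\}$.
\end{proof}

\subsection{DC state estimation}

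In the DC state estimation problem considered in \cite{YWL}, the network consists of buses and lines. Priors, flow measurements and injection measurements are all supported on sets $\N_i$. Fix nonzero line susceptances, and suppose that every bus has a prior and every line has a flow measurement. Regard the prior and measurement precisions as the parameters.

When the injection precisions vanish, $J$ ranges over an open set of pairwise precision matrices. Hence $Q$ is a nonzero polynomial in the parameters, and Theorem~\ref{thm:low} applies to almost all of their values. The proof of Theorem~\ref{thm:up} also applies over the field of rational functions of these parameters, since it needs only the prior precisions to vary freely.

On a planar grid of bounded degree, and for almost all precisions, the optimal width is therefore $O(1)$ for the state estimate, by \eqref{eq:mean}, and $\Theta(w)$ for its exact variances.

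\section{Conclusion}\label{sec:concl}

The variance error of loopy Gaussian BP cannot be removed by redesigning messages of the same size. On planar networks of bounded degree, exact variances need a message width proportional to the treewidth, and LCMP attains this width for generic models. On large lattices, each further digit of accuracy costs $\Theta(\sqrt\kappa)$ scalars per message.

The results concern width only, and give no bound on the number of iterations or on rounding errors. Theorem~\ref{thm:up} excludes an algebraic set of models, near which its systems may be badly conditioned. Our exact scheme for all models has width $O(w\log n)$. Theorem~\ref{thm:lowapp} concerns deterministic guarantees and does not cover sampling estimators such as \cite{PY}. The optimal width for an individual nonplanar network, such as an expander, remains open.

\appendix

\section{Proof of Lemma~\ref{lem:hier}}\label{app:hier}

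The proof builds on two known ideas. Well-linked sets in planar graphs support crossing families of paths \cite{CKS}. Congestion in a hierarchy stays bounded if each cluster spreads its traffic over its children \cite{BP}. Here a minimum-cost flow does the spreading, and its dual potential supplies the ordering in (P2).

For $S\subseteq X\subseteq\V$, let $b_X(S)$ be the number of edges of $\partial X$ with an end in $S$. Call $X$ \emph{linked} if $\HH[X]$ is connected and every bipartition $X=S\cup S'$ is crossed by at least $\frac12\min\{b_X(S),b_X(S')\}$ edges.

\begin{lemma}\label{lem:linked}
A linked set $X$ satisfies $|\partial X|\le6\Delta(w+1)$. Every set $X$ has an ordered partition into linked sets with cutwidth at most $|\partial X|$.
\end{lemma}

\begin{proof}
If $|\partial X|>6\Delta(w+1)$, a balanced cut for the weights $b_X$ shows that $X$ is not linked.

For the second claim, use induction on $|X|$. If $X$ is not linked, it has a bipartition into nonempty parts with boundary counts $b_1\le b_2$ and $h\le b_1/2$ crossing edges. Each part has at most $b_2+h\le|\partial X|-h$ boundary edges. Concatenating their ordered partitions gives cutwidth at most $|\partial X|$.
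\end{proof}

Fix a node $v_0$. We construct the hierarchy from the root and maintain the following invariant. Every non-singleton cluster $C\ne\V$ is linked, and $\V\setminus C$ is connected and contains $v_0$.

\subsection{Routes in one cluster}

Let $C$ be such a cluster and $s=|\partial C|$, so $s=O(w)$ by Lemma~\ref{lem:linked}. Give each edge of $\partial C$ twelve \emph{tokens}, located at its end in $C$.

Suppose first that $\HH$ is planar. Contract $\V\setminus C$ to a node $o$. The cyclic order of the edges at $o$ gives a cyclic order of the tokens, in which those of each edge are consecutive. Split this order into four arcs of $3s$ tokens. Consider two flow problems in $\HH[C]$, with a unit supply or demand at each token involved. The first goes from arc 1 to arc 3, and the second from arc 2 to arc 4. The net supply of any $S\subseteq C$ is at most $12\min\{b_C(S),b_C(C\setminus S)\}$. Since $C$ is linked, each problem is feasible with edge capacity $24$.

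If $\HH$ is not planar, consider instead one flow problem, with edge capacity $12s$. It sends a unit from every token to a fixed node of $C$.

For each problem, take an integral flow $f$ minimizing $\sum_e\max\{|f(e)|-1,0\}$. By minimum-cost flow duality \cite{AMO}, there is a potential $\pi$ on $C$ whose difference along each edge is a subgradient of that edge's cost, including its capacity constraint. For each edge $uv$, this gives
\begin{equation}\label{eq:kkt}
\pi(u)=\pi(v)\ \Rightarrow\ |f(uv)|\le1,\qquad\pi(u)<\pi(v)\ \Rightarrow\ f(u\to v)\ge1 .
\end{equation}
Every edge of $\HH[C]$ that leaves a sublevel set $\{\pi\le t\}$ thus carries at least one unit outward. There are at most $12s$ such edges.

Decompose the flows into paths and discard cycles. In the nonplanar case, the \emph{route} of a token is its path. In the planar case, pair the paths of the first flow with those of the second. The route of a token is then the union of its path and the paired path.

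In the planar case, every path of the first flow meets every path of the second. This is clear if they have tokens on a common edge. Otherwise their four boundary edges are distinct and alternate around $o$. The two paths then close up to cycles that cross at $o$, so they share another node.

In both cases, the routes are connected and any two intersect. Each node lies on the routes of $O(w)$ tokens. In the planar case, the capacities reduce this to $O(1)$.

\subsection{Proof of (P1) and (P2)}

A \emph{cell} is a maximal subset of $C$ on which the one or two potentials are constant. Order the cells lexicographically by their potentials. The edges of $\HH[C]$ leaving an initial segment are covered by the boundaries of at most three sublevel sets. This ordering therefore has cutwidth $O(s)$, and each cell has $O(s)$ boundary edges in $\HH$.

Mark every node incident with an edge of $\HH$ that leaves its cell. For the root $C=\V$, use no tokens and a single cell, and mark only $v_0$. In each cell, make the marked nodes singleton parts, and partition the remaining nodes by Lemma~\ref{lem:linked}. The marked nodes of a cell are incident with $O(w)$ edges. Refining the order of the cells thus gives an ordered partition of $C$ into linked sets, with cutwidth $O(w)$.

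If some non-singleton part $X$ has a disconnected complement in $\HH$, absorb into $X$ all components of $\HH-X$ that avoid $v_0$. By the invariant, these components lie in $C$ and contain no node incident with $\partial C$. They are unions of parts, and all edges leaving them go to $X$. Absorption therefore only removes edges between parts and does not increase the cutwidth. The enlarged set is still linked, since it gains internal edges and its boundary is a subset of $\partial X$.

Repeat this step while possible; it reduces the number of parts. The final parts are the children of $C$. They satisfy the invariant. The nodes incident with $\partial C$, or $v_0$ for the root, remain singletons, so every child is a proper subset of $C$. This proves (P1) and (P2).

\subsection{Proof of (P3) and (P4)}

Each boundary edge of a non-singleton child of $C$ has both ends in one cell. By \eqref{eq:kkt}, it lies on at most one path of each flow. Each path belongs to the routes of at most four tokens. The edge therefore lies on the routes of \emph{at most eight} tokens of $C$, whereas the child has \emph{twelve} tokens on it.

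Working from the leaves upward, assign to each token of $C$ a connected subgraph, called its \emph{candidate}. Keep the singleton children and the edges between children that lie on its route. For each such edge $e$ and each non-singleton child $C'$ with $e\in\partial C'$, add the candidate of one token of $C'$ on $e$.

By the count above, the choices can be made so that no token of $C'$ is used twice, and at least one token on every $e\in\partial C'$ is unused. Define $R_{C',e}$ to be the candidate of an unused token.

Inductively, the candidates of a child are connected, contain the ends of their edges and intersect pairwise. Hence each candidate of $C$ is connected. It contains the end of its own edge, which is a singleton child. Two routes meet either at a singleton child or inside a non-singleton child. In the latter case, both candidates contain candidates of that child, and these intersect. This proves (P3).

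Finally, a node $v$ is a singleton child of exactly one cluster $C$. A candidate of a proper ancestor of $C$ can contain $v$ only by incorporating a candidate of $C$. Each candidate is used at most once at the next level, and the nets are not used at all. Each token of $C$ thus contributes to at most one net. The number of nets containing $v$ is therefore at most the number of tokens of $C$ whose routes contain $v$. This proves (P4). \qed

\section{Proof of Lemma~\ref{lem:flat}}\label{app:flat}

Crossing gadgets are familiar for determinants \cite{DKLM}. Those below also preserve positive definiteness and control the condition number. Given a positive definite form $x^\T Kx$ and a vector $u$, introduce a new variable $y$ and pass to
\begin{equation}\label{eq:gadget}
x^\T Kx+(y+u^\T x)^2 .
\end{equation}
The marginal of $x$ is unchanged, and the block of the precision matrix on $x$ becomes $K+uu^\T$. We use three choices of $u$, where $K$ denotes the current matrix.
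\begin{itemize}
\item \emph{Subdivision.} The choice $u=e_a-K_{ab}e_b$ replaces the edge $ab$ by the path $a,y,b$.
\item \emph{Uncrossing.} The choice $u=e_a+e_b-K_{ac}e_c-K_{bd}e_d$ replaces crossing edges $ac$ and $bd$ by the cycle $abcd$ and a center $y$ joined to its four nodes.
\item \emph{Degree reduction.} The choice $u=e_a-K_{ab}e_b-K_{ac}e_c$ replaces the edges $ab$ and $ac$ by the edge $ay$ and the triangle $ybc$.
\end{itemize}

Draw the graph of all permitted couplings periodically in the plane. Put the variables of each site near the center of a unit square. Draw the edges in general position, close to the centers or to the segments between adjacent centers.

Subdivide the edges so that each crossing has its own four nodes of degree two, and then uncross. While an original variable has degree more than four, subdivide two consecutive edges next to it and apply degree reduction. These steps take place in small discs and can be repeated periodically. They produce a plane graph of maximum degree four, with a bounded number of nodes per site.

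Such a drawing can be moved onto the edges of a sufficiently fine square lattice, of mesh $1/\ell$ depending only on $c$. Subdivide each edge at all lattice points on it, and put independent standard normals at the unused points. This defines $J(K)$. Its entries are polynomials of bounded degree in the entries of $K$ drawn nearby, which gives the stated locality.

By \eqref{eq:gadget}, $J(K)=(I+N)^\T\operatorname{diag}(K,I)(I+N)$, where $K$ is again the original matrix and the nonzero rows of $N$ are the vectors $u^\T$. The matrix $N$ has bounded entries and a bounded number of nonzeros in each row and column. The operations can be performed in a bounded number of parallel rounds, so $N$ is nilpotent of bounded order. Thus $\|K\|$, $\|I+N\|$ and $\|(I+N)^{-1}\|$ are bounded in terms of $c$ and $M$, and both norm estimates follow. \qed

\begin{thebibliography}{99}\small
\bibitem{WF} Y. Weiss and W. T. Freeman. Correctness of belief propagation in Gaussian graphical models of arbitrary topology. \emph{Neural Computation}, 13, 2001.
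\bibitem{MJW} D. M. Malioutov, J. K. Johnson and A. S. Willsky. Walk-sums and belief propagation in Gaussian graphical models. \emph{J. Machine Learning Research}, 7, 2006.
\bibitem{YFW} J. S. Yedidia, W. T. Freeman and Y. Weiss. Constructing free-energy approximations and generalized belief propagation algorithms. \emph{IEEE Trans. Information Theory}, 51, 2005.
\bibitem{KCN} A. Kirkley, G. T. Cantwell and M. E. J. Newman. Belief propagation for networks with loops. \emph{Science Advances}, 7, 2021.
\bibitem{YWL} K. Yang, Z. Wang and H. Lan. Extended neighborhood message passing for inference in loopy factor graphs. arXiv:2610.13146, 2026.
\bibitem{WT} M. Welling and Y. W. Teh. Linear response algorithms for approximate inference in graphical models. \emph{Neural Computation}, 16, 2004.
\bibitem{FMP} Y. Liu, V. Chandrasekaran, A. Anandkumar and A. S. Willsky. Feedback message passing for inference in Gaussian graphical models. \emph{IEEE Trans. Signal Processing}, 60, 2012.
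\bibitem{LS} S. L. Lauritzen and D. J. Spiegelhalter. Local computations with probabilities on graphical structures and their application to expert systems. \emph{J. Royal Statistical Society B}, 50, 1988.
\bibitem{BP} M. Boja\'nczyk and M. Pilipczuk. Definability equals recognizability for graphs of bounded treewidth. In \emph{LICS}, 2016.
\bibitem{CKM} L. Cook, E. J. Kim and T. Masa\v r\'ik. A tight meta-theorem for LOCAL certification of MSO$_2$ properties within bounded treewidth graphs. arXiv:2503.19671, 2025.
\bibitem{CSH} V. Chandrasekaran, N. Srebro and P. Harsha. Complexity of inference in graphical models. In \emph{UAI}, 2008.
\bibitem{MR} K. Mount and S. Reiter. The informational size of message spaces. \emph{J. Economic Theory}, 8, 1974.
\bibitem{Ab} H. Abelson. Lower bounds on information transfer in distributed computations. \emph{J. ACM}, 27, 1980.
\bibitem{LT} Z.-Q. Luo and J. N. Tsitsiklis. On the communication complexity of distributed algebraic computation. \emph{J. ACM}, 40, 1993.
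\bibitem{BS} W. Baur and V. Strassen. The complexity of partial derivatives. \emph{Theoretical Computer Science}, 22, 1983.
\bibitem{Pe} C. Pernet. Computing with quasiseparable matrices. In \emph{ISSAC}, 2016.
\bibitem{Ge} A. George. Nested dissection of a regular finite element mesh. \emph{SIAM J. Numerical Analysis}, 10, 1973.
\bibitem{TF} H. M. Tufo and P. F. Fischer. Fast parallel direct solvers for coarse grid problems. \emph{J. Parallel and Distributed Computing}, 61, 2001.
\bibitem{DMS} S. Demko, W. F. Moss and P. W. Smith. Decay rates for inverses of band matrices. \emph{Mathematics of Computation}, 43, 1984.
\bibitem{Vu} J. Vuillemin. A combinatorial limit to the computing power of VLSI circuits. \emph{IEEE Trans. Computers}, 32, 1983.
\bibitem{DHM} R. A. DeVore, R. Howard and C. Micchelli. Optimal nonlinear approximation. \emph{Manuscripta Mathematica}, 63, 1989.
\bibitem{RST} N. Robertson, P. Seymour and R. Thomas. Quickly excluding a planar graph. \emph{J. Combinatorial Theory B}, 62, 1994.
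\bibitem{PY} G. Papandreou and A. L. Yuille. Gaussian sampling by local perturbations. In \emph{NIPS}, 2010.
\bibitem{CKS} C. Chekuri, S. Khanna and F. B. Shepherd. Multicommodity flow, well-linked terminals, and routing problems. In \emph{STOC}, 2005.
\bibitem{AMO} R. K. Ahuja, T. L. Magnanti and J. B. Orlin. \emph{Network Flows}. Prentice Hall, 1993.
\bibitem{DKLM} S. Datta, R. Kulkarni, N. Limaye and M. Mahajan. Planarity, determinants, permanents, and (unique) matchings. \emph{ACM Trans. Computation Theory}, 1, 2010.
\end{thebibliography}

\end{document}
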